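# A SHARP THRESHOLD FOR THE ERGODIC BELLMAN EQUATION ON AN INTERVAL WITH JUMPS OF ORDER TWO

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider ergodic control of a uniformly elliptic diffusion on an interval, reflected at the endpoints, with compensated jumps that stay in the interval. The coefficients are bounded and measurable, and the Lévy kernel has bounded second moments. Let $\kappa$ be the largest ratio of the variance of the small jumps to that of the diffusion, in the limit of vanishing jump size. Menaldi and Robin solved the Hamilton-Jacobi-Bellman equation in $W^{2,p}$ under hypotheses that force $\kappa=0$. For $1<p<\infty$ we prove that the exact range of solvability for all such data is

$$\kappa^p<p\kappa+p-1.$$

In this range there is a unique normalized solution, and an optimal feedback exists. At the threshold and beyond, there are measurable kernels for which the equation has no $W^{2,p}$ solution for any nonconstant continuous running cost.

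**Key words and phrases:** Reflected jump diffusion, ergodic control, Hamilton-Jacobi-Bellman equation, sharp $W^{2,p}$ estimate, rising sun lemma, Azéma-Yor martingale.

**AMS Subject Classification.** Primary: 93E20, 45K05. Secondary: 60J76, 42B25, 60G44.

# Introduction

Menaldi and Robin [15, Theorems 3.1 and 3.5] solve the discounted and ergodic Hamilton-Jacobi-Bellman (HJB) equations of a reflected jump diffusion in $W^{2,p}$. Their jump operator has order $\gamma<2$, so its $L^p$ norm is bounded by an arbitrarily small multiple of that of the second derivatives, plus lower order terms. We ask how strong the small jumps can be before these theorems fail. In dimension one we give the exact answer.

For a generator with diffusion term $a\varphi''$ and Lévy kernel $M$, both depending on a control $v$, put

$$\kappa=\lim_{r\downarrow0}\ \sup_{x,v}\ \frac1{2a(x,v)}\int_{|z|\le r}z^2M(x,v,dz). \tag{0.1}$$

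For $1<p<\infty$, let $\kappa_p$ be the positive root of

$$\kappa_p^{\,p}=p\kappa_p+p-1. \tag{0.2}$$

Writing this as $(\kappa_p^{p-1}-1)/(p-1)=1+1/\kappa_p$, one sees that $\kappa_p$ is continuous and strictly decreasing in $p$, with limit $1$ at infinity. Its limit at $p=1$ is the root $\kappa_1=3.591\ldots$ of $\log\kappa_1=1+1/\kappa_1$. For instance, $\kappa_2=1+\sqrt2$ and $\kappa_3=2$.

Assume that the data are bounded, measurable and continuous in the control, that the diffusion is uniformly elliptic, and that the jumps stay in the interval. We prove the following.

* If $\kappa<\kappa_p$, both HJB equations are well posed in $W^{2,p}$, the ergodic constant is the optimal cost, and there is an optimal feedback (Theorems 3.1 and 3.2).
* There is an uncontrolled operator with $a=1$, no drift and a Borel kernel satisfying $\frac12\int z^2M\le\kappa_p$, for which neither equation has a $W^{2,p}$ solution for any nonconstant continuous cost (Theorem 4.1). The shape of the jump measure can be prescribed, and the failure is generic in the sense of Baire.

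Thus solvability in every $W^{2,p}$, $p<\infty$, is guaranteed exactly when $\kappa\le1$. Solvability in some $W^{2,p}$, $p>1$, is guaranteed exactly when $\kappa<\kappa_1$.

The earlier strong solvability results known to us assume that the second moments of the small jumps vanish locally uniformly. This is so in Garroni and Menaldi [12], in Bayraktar et al. [6], in the ergodic theory for finite rough kernels of Arapostathis et al. [2], and in the Schauder theory for dominated kernels of Mou and Zhang [16]. Absorbing the jump term into the diffusion term also works for small positive $\kappa$. It cannot reach $\kappa\ge1$, where the jump term may be as large as the diffusion term.

For kernels with merely bounded second moments, Foondun [11] proved Hölder estimates. Kallsen and Krühner [14] used a kernel of order two to obtain nonuniqueness in law, but without a nondegenerate diffusion. The closest analogue of our threshold is the sharp range of exponents for local equations in the plane (cf. Astala et al. [3, 4]). For local equations on an interval there is no restriction on $p$.

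Several ideas are borrowed. The estimate adds two identities of rising sun type, as Grafakos and Montgomery-Smith [13] do for the uncentered maximal operator. In fact, $\kappa_p^{p-1}$ is their constant for the conjugate exponent. The counterexample uses martingales of Azéma and Yor [5] (cf. Acciaio et al. [1] for their role in Doob's inequality). It is transferred to the line by separation of scales, in the spirit of Bourgain [8]. Category arguments at a critical exponent appear in [3].

The plan is the following.

**Section 1** contains the assumptions and a maximum principle.

**Section 2** proves the a priori estimate.

**Section 3** solves the HJB equations and the control problem below the threshold.

**Section 4** constructs the counterexample.

# 1 Basic Properties

Throughout, $\mathcal O=(0,1)$, $1<p<\infty$ and $q=p/(p-1)$. We write $\|\cdot\|_p$ and $\|\cdot\|_{2,p}$ for the norms of $L^p$ and $W^{2,p}$, and

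$$W_N=\{\varphi\in W^{2,p}(\mathcal O):\varphi'(0)=\varphi'(1)=0\},\qquad \delta\varphi(x,z)=\varphi(x+z)-\varphi(x)-z\varphi'(x).$$

## 1.1 Operators and Controls

Consider operators with Borel coefficients

$$A\varphi(x)=a(x)\varphi''(x)+g(x)\varphi'(x)+\int\delta\varphi(x,z)\,M(x,dz). \tag{1.1}$$

We assume that, for constants $0<c_0\le1\le C_0$ and all $x\in\bar{\mathcal O}$,

$$\begin{cases}M(x,\cdot)\text{ is a nonnegative measure on }\{z\ne0:x+z\in\bar{\mathcal O}\},\\ a(x)\ge c_0,\qquad a(x)+|g(x)|+\int z^2M(x,dz)\le C_0.\end{cases} \tag{1.2}$$

Let $\mathfrak M$ be the uncentered Hardy-Littlewood maximal operator. Taylor's formula gives $|\delta\varphi(x,z)|\le z^2\,\mathfrak M\varphi''(x)$. Hence, outside a null set depending only on $\varphi$,

$$|A\varphi|\le C_0\big(\mathfrak M\varphi''+|\varphi'|\big). \tag{1.3}$$

In particular, $A$ is bounded from $W^{2,p}$ to $L^p$.

Let $V$ be a compact metric space. The controlled operator $A_v$ has Borel coefficients $a(x,v)$, $g(x,v)$, $M(x,v,dz)$, and the running cost $f(x,v)$ is Borel. We assume

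$$\begin{cases}(1.2)\text{ holds uniformly in }v,\text{ and }f\text{ is bounded},\\ a,g,f\text{ are continuous in }v,\\ z^2M(x,v,dz)\text{ is weakly continuous in }v.\end{cases} \tag{1.4}$$

The data of [15] on an interval satisfy (1.4) with $\kappa=0$. In the notation of that paper, the kernel is $(1+c)M_0$ and the drift is $g+\int zc\,M_0$, while $\int_{|z|\le r}z^2M_0\le\int(j_0\wedge r)^2d\pi\to0$.

## 1.2 Maximum Principle

In this subsection only (1.2) is assumed, and $C$ depends only on $c_0$ and $C_0$. The first lemma follows the argument of Bony [7].

**Lemma 1.1** *Let $\varphi\in W^{2,p}(\mathcal O)$ satisfy $A\varphi\ge h$ a.e., with $h$ continuous. If $\varphi$ attains its maximum over $\bar{\mathcal O}$ at $x_0\in\mathcal O$, then $h(x_0)\le0$.*

**Proof.** Fix $\varepsilon>0$ and put $\varphi_\varepsilon=\varphi-\varepsilon(x-x_0)^2$. For all sufficiently small $s\in(0,\varepsilon)$, the function $\varphi_\varepsilon-sx$ attains its maximum at an interior point $x_s$ with $|x_s-x_0|<\varepsilon$. There $\varphi_\varepsilon'(x_s)=s$.

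The absolutely continuous function $\varphi'_\varepsilon$ maps null sets to null sets. So we can choose $s$ such that $\varphi'$ is differentiable at $x_s$ and $A\varphi(x_s)\ge h(x_s)$. At this point $\varphi''\le2\varepsilon$, $|\varphi'|\le3\varepsilon$ and $\delta\varphi\le\varepsilon z^2$. Thus $h(x_s)\le3C_0\varepsilon$, and we let $\varepsilon\to0$. $\square$

The jump term is nonnegative on convex functions, so one convex barrier serves for all kernels. For $0\le F\in L^p$ and $\theta=C_0/c_0$, define

$$\beta_F(0)=0,\qquad\beta_F'(x)=c_0^{-1}e^{\theta x}\int_0^xF,\qquad\tilde\beta_F=\beta_F-\tfrac12\beta_F'(1)x^2.$$

Then $\beta_F$ is convex and nondecreasing, and $\tilde\beta_F\in W_N$. Moreover,

$$A\beta_F\ge c_0\beta_F''-C_0\beta_F'\ge F,\qquad A\tilde\beta_F\ge F-C\|F\|_1,\qquad|\beta_F|+|\tilde\beta_F|\le C\|F\|_1. \tag{1.5}$$

**Lemma 1.2** *Let $\varphi\in W_N$, $\alpha\ge0$, $\lambda\in\mathbb R$ and $F=A\varphi-\alpha\varphi-\lambda$. If $F\ge0$, then $\alpha\varphi+\lambda\le0$. In general,*

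$$\|\alpha\varphi+\lambda\|_\infty+\operatorname{osc}\varphi\le C(1+\alpha)\|F\|_1. \tag{1.6}$$

**Proof.** Suppose $F\ge0$. By the boundary conditions, $\varphi+\varepsilon x(1-x)$ has its maximum at an interior point $x_\varepsilon$. Lemma 1.1 gives $\alpha\varphi(x_\varepsilon)+\lambda\le C\varepsilon$. Since $\varphi\le\varphi(x_\varepsilon)+\varepsilon$, the first assertion follows.

For general $F$, (1.5) shows that $u=\varphi+\tilde\beta_{|F|}$ satisfies $Au\ge\alpha u+\lambda-C(1+\alpha)\|F\|_1$. The first assertion bounds $\alpha\varphi+\lambda$ from above as in (1.6). A change of signs gives the lower bound. In particular, $\|A\varphi\|_1\le C(1+\alpha)\|F\|_1$.

Next, $u=\pm\varphi+\beta_{|A\varphi|}+\varepsilon e^{2\theta x}$ satisfies $Au\ge2\theta C_0\varepsilon$ and $u'(0)>0$. By Lemma 1.1 its maximum is at $1$. Letting $\varepsilon\to0$ gives $|\varphi-\varphi(1)|\le C\|A\varphi\|_1$, which completes (1.6). $\square$

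# 2 A Priori Estimate

We compare the jump term with two maximal functions that satisfy exact identities.

## 2.1 Maximal Functions

Extend $\varphi\in W_N$ to an even function of period $2$. The extension belongs to $W^{2,p}_{\rm loc}(\mathbb R)$. Put

$$\Theta_\pm(x)=\sup_{z\neq0}\ \frac{\pm2\,\delta\varphi(x,z)}{z^2}.$$

These functions are even, periodic and lower semicontinuous. They belong to $L^p(\mathcal O)$ by the maximal theorem. Letting $z\to\infty$ and $z\to0$, we see that $\Theta_\pm\ge0$ and $-\Theta_-\le\varphi''\le\Theta_+$ a.e.

**Lemma 2.1** *For every $\varphi\in W_N$,*

$$\int_{\mathcal O}\varphi''\big(\Theta_+^{p-1}-\Theta_-^{p-1}\big)\,dx=\frac1q\int_{\mathcal O}\big(\Theta_+^p+\Theta_-^p\big)\,dx. \tag{2.1}$$

**Proof.** Fix $t>0$ and put $u=\varphi-tx^2/2$. The closed periodic set $K=\{\Theta_+\le t\}$ consists of the points where the tangent line to $u$ lies above the whole graph. Hence $u'$ is nonincreasing on $K$. Also $u'(K)=\mathbb R$, because $u-sx$ attains its maximum for every $s$.

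It follows that $u'$ takes the same value at the two ends of each component of $\mathbb R\setminus K$. So $\varphi''-t$ has integral zero on each component. Summing over a period and using evenness,

$$\int_{\mathcal O\cap\{\Theta_+>t\}}\varphi''\,dx=t\,\big|\mathcal O\cap\{\Theta_+>t\}\big|.$$

Multiply by $(p-1)t^{p-2}$ and integrate in $t$. Fubini's theorem applies because $|\varphi''|\Theta_+^{p-1}$ is integrable, and it gives $\int\varphi''\Theta_+^{p-1}=q^{-1}\int\Theta_+^p$. Add the same identity for $-\varphi$. $\square$

The number $\kappa_p$ enters through the following inequality.

**Lemma 2.2** *If $s,t,\bar\kappa\ge0$ and $-\bar\kappa s\le y\le\bar\kappa t$, then*

$$y\,(s^{p-1}-t^{p-1})\le\frac{\bar\kappa}{\kappa_p}\,\frac{s^p+t^p}{q}.$$

**Proof.** By symmetry we may assume $s\ge t$, and then that $y=\bar\kappa t$. Young's inequality and (0.2) give

$$\kappa_pt\,s^{p-1}\le\frac{s^p}q+\frac{\kappa_p^p\,t^p}p=\frac{s^p+t^p}q+\kappa_pt^p.\qquad\square$$

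## 2.2 Sobolev Bound

Fix $r_0>0$ and $0\le\bar\kappa<\kappa_p$. Let $\mathcal A$ be the class of operators (1.1) that satisfy (1.2) and

$$\int_{|z|\le r_0}z^2M(x,dz)\le2\bar\kappa\,a(x),\qquad\forall x\in\bar{\mathcal O}. \tag{2.2}$$

This class contains $d^2/dx^2$. It is closed under convex combinations with Borel weights depending on $x$.

**Theorem 2.3** *There is a constant $C=C(p,\bar\kappa,r_0,c_0,C_0)$ such that*

$$\|\varphi\|_{2,p}+|\lambda|\le C(1+\alpha)\,\|A\varphi-\alpha\varphi-\lambda\|_p \tag{2.3}$$

*for all $A\in\mathcal A$, $\alpha\ge0$, $\lambda\in\mathbb R$ and $\varphi\in W_N$ with $\varphi(0)=0$.*

**Proof.** By (2.2), the contribution to $A\varphi$ of the jumps with $|z|\le r_0$ lies between $-\bar\kappa a\Theta_-$ and $\bar\kappa a\Theta_+$. The other jumps contribute at most $2C_0r_0^{-1}\|\varphi'\|_\infty$ in absolute value. Hence

$$-\bar\kappa\Theta_+-F\le\varphi''\le\bar\kappa\Theta_-+F,\qquad F=C\big(|A\varphi|+\|\varphi'\|_\infty\big).$$

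With $\Theta=\max(\Theta_+,\Theta_-)$, Lemmas 2.1 and 2.2 give

$$\frac1q\Big(1-\frac{\bar\kappa}{\kappa_p}\Big)\int_{\mathcal O}(\Theta_+^p+\Theta_-^p)\,dx\le\int_{\mathcal O}F\,\Theta^{p-1}dx.$$

By Hölder's inequality,

$$\|\varphi''\|_p\le\|\Theta\|_p\le\frac{q\kappa_p}{\kappa_p-\bar\kappa}\,\|F\|_p.$$

For $0<\ell\le1$ we have $\|\varphi'\|_\infty\le\ell^{1/q}\|\varphi''\|_p+\ell^{-1}\operatorname{osc}\varphi$. Taking $\ell$ small, we obtain $\|\varphi\|_{2,p}\le C(\|A\varphi\|_p+\operatorname{osc}\varphi)$. Now (2.3) follows from (1.6), since $\lambda=\alpha\varphi(0)+\lambda$. $\square$

# 3 Hamilton-Jacobi-Bellman Equation

For $\varphi\in W^{2,p}(\mathcal O)$ define

$$\mathcal H\varphi(x)=\min_{v\in V}\{A_v\varphi(x)+f(x,v)\}.$$

Where $\varphi'$ is differentiable, $\delta\varphi(x,z)/z^2$ extends continuously to $z=0$. Under (1.4), the expression in braces is therefore continuous in $v$ for a.e. $x$, and a Borel minimizing feedback exists. By (1.3), $\mathcal H$ is Lipschitz from $W^{2,p}$ to $L^p$.

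**Theorem 3.1** *Assume (1.4) and $\kappa<\kappa_p$. For each $\alpha\ge0$ there is a unique pair $(w_\alpha,\lambda_\alpha)\in W_N\times\mathbb R$ such that*

$$\mathcal Hw_\alpha=\alpha w_\alpha+\lambda_\alpha\ \text{ a.e. in }\mathcal O,\qquad w_\alpha(0)=0. \tag{3.1}$$

*For $\alpha>0$, the function $u_\alpha=w_\alpha+\lambda_\alpha/\alpha$ is the unique solution in $W_N$ of $\mathcal Hu=\alpha u$. Moreover,*

$$\|w_\alpha-w_0\|_{2,p}+\|\alpha u_\alpha-\lambda_0\|_\infty\le C\alpha,\qquad0<\alpha\le1. \tag{3.2}$$

**Proof.** Choose $\bar\kappa\in(\kappa,\kappa_p)$ and $r_0$ so that all feedback operators belong to $\mathcal A$. Let $v_1,v_2$ be minimizing feedbacks for $\varphi_1,\varphi_2$. Then

$$A_{v_1}(\varphi_1-\varphi_2)\le\mathcal H\varphi_1-\mathcal H\varphi_2\le A_{v_2}(\varphi_1-\varphi_2).$$

Consequently

$$\mathcal H\varphi_1-\mathcal H\varphi_2=A(\varphi_1-\varphi_2)\quad\text{for some }A\in\mathcal A. \tag{3.3}$$

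On the Banach space of pairs $\xi=(\varphi,\lambda)\in W_N\times\mathbb R$ with $\varphi(0)=0$, define

$$T_t\xi=t\mathcal H\varphi+(1-t)\varphi''-\alpha\varphi-\lambda,\qquad0\le t\le1.$$

By (3.3) and (2.3), $\|\xi_1-\xi_2\|\le C(1+\alpha)\|T_t\xi_1-T_t\xi_2\|_p$, uniformly in $t$. The map $T_0$ is a bijection onto $L^p$, and $T_t-T_s$ has Lipschitz constant at most $C|t-s|$.

Suppose $T_s$ is bijective. Then $T_t\xi=F$ is equivalent to $\xi=T_s^{-1}(F-(T_t-T_s)\xi)$. The right side is a contraction when $|t-s|$ is below a bound independent of $s$ and $F$. After finitely many steps, $T_1$ is bijective. This proves existence and uniqueness for (3.1), and hence for the discounted equation.

Finally, (3.3) gives $A(w_\alpha-w_0)-\alpha(w_\alpha-w_0)-(\lambda_\alpha-\lambda_0)=\alpha w_0$ for some $A\in\mathcal A$. So (3.2) follows from (2.3). $\square$

Different controls may now have mutually singular laws, so we use the martingale formulation. An *admissible system* consists of a filtered probability space, a progressively measurable $V$-valued process $v(t)$, and an adapted càdlàg process $X(t)$ in $\bar{\mathcal O}$. We require that

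$$\varphi(X(t))-\int_0^tA_{v(s)}\varphi(X(s))\,ds \tag{3.4}$$

be a martingale for every $\varphi\in C^2(\bar{\mathcal O})\cap W_N$.

**Theorem 3.2** *Assume (1.4) and $\kappa<\kappa_1$, and choose $p>1$ with $\kappa<\kappa_p$. For every Borel feedback $v(x)$ and every initial point there is an admissible system with control $v(X(t))$, unique in law. Every admissible system satisfies*

$$\liminf_{T\to\infty}\frac1TE\int_0^Tf(X(t),v(t))\,dt\ge\lambda_0.$$

*For a feedback attaining the minimum in $\mathcal Hw_0$ a.e., the limit exists and equals $\lambda_0$.*

**Proof.** Apply (3.4) to $\tilde\beta_F$, with $F\ge0$ continuous. By (1.5),

$$E\int_0^TF(X(t))\,dt\le C(1+T)\|F\|_1.$$

Thus the expected occupation measure has a bounded density. Since $C^2(\bar{\mathcal O})\cap W_N$ is dense in $W_N$, (1.3) gives

$$E\varphi(X(T))-E\varphi(X(0))=E\int_0^TA_{v(t)}\varphi(X(t))\,dt,\qquad\forall\varphi\in W_N. \tag{3.5}$$

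Take $\varphi=w_0$. We have $A_vw_0+f\ge\lambda_0$, with equality for a minimizing feedback. This proves both assertions about the cost.

Now let $A$ be the operator of a Borel feedback. The proof of Theorem 3.1, applied to $A$, gives bounded inverses $R_\alpha=(\alpha-A)^{-1}:L^p\to W_N$ for $\alpha>0$. They satisfy the resolvent identity and $\alpha R_\alpha1=1$, and they are positive by Lemma 1.2. For $\varphi\in C^2(\bar{\mathcal O})\cap W_N$,

$$\|\alpha R_\alpha\varphi-\varphi\|_\infty=\|R_\alpha A\varphi\|_\infty\le\alpha^{-1}\|A\varphi\|_\infty.$$

Such functions are dense in $C(\bar{\mathcal O})$. By the Hille-Yosida theorem, there is a càdlàg Feller process with

$$R_\alpha F(x)=E_x\int_0^\infty e^{-\alpha t}F(X(t))\,dt$$

for continuous $F$. A monotone class argument extends this to bounded Borel $F$. Taking $F=\alpha\varphi-A\varphi$, the Markov property shows that $e^{-\alpha t}\varphi(X(t))+\int_0^te^{-\alpha s}F(X(s))ds$ is a martingale. Letting $\alpha\to0$ gives (3.4).

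Conversely, consider any system with this feedback and any initial law. For continuous $F$, (3.5) with $\varphi=R_\alpha F$ yields

$$\int_0^\infty e^{-\alpha t}EF(X(t))\,dt=ER_\alpha F(X(0)).$$

The one-dimensional distributions are therefore determined by the initial law. This implies uniqueness in law (Ethier and Kurtz [10, Theorem 4.4.2 and Corollary 4.4.3]). $\square$

# 4 Counterexample

Fix any nonnegative measure $\mu$ on $[-1,1]\setminus\{0\}$ with $\int z^2\mu(dz)=2$. It may be the sum of unit masses at $\pm1$, or be one-sided, or have a smooth density.

Fix $\bar\kappa>1$. Let $\mathcal K$ be the set of pairs $(m,r)$ of Borel functions on $\mathcal O$, identified when equal a.e., such that

$$0\le m(x)\le\bar\kappa,\qquad r(x)\in\{2^{-n}:n\ge0\},\qquad r(x)\le\min(x,1-x).$$

The distance between two pairs is the measure of the set where they differ. This metric is complete, because a sequence with summable successive distances is eventually constant at a.e. point. Define

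$$A_{m,r}\varphi(x)=\varphi''(x)+\frac{m(x)}{r(x)^2}\int\delta\varphi\big(x,r(x)z\big)\,\mu(dz). \tag{4.1}$$

With no jumps from the endpoints, this operator satisfies (1.2). It has $a=1$, $g=0$ and $\frac12\int z^2M=m\le\bar\kappa$.

**Theorem 4.1** *There is a dense $G_\delta$ set of pairs $(m,r)\in\mathcal K$ with the following property, for every $p\in(1,\infty)$ such that $\kappa_p\le\bar\kappa$. If $\varphi\in W^{2,p}(\mathcal O)$ and $A_{m,r}\varphi$ agrees a.e. with a continuous function, then $\varphi$ is affine.*

*In particular, if $f$ is continuous and not constant, then*

$$A_{m,r}w+f=\alpha w+\lambda\ \text{ a.e. in }\mathcal O,\qquad w'(0)=w'(1)=0,$$

*has no solution in $W^{2,p}(\mathcal O)$ for any $\alpha\ge0$ and $\lambda\in\mathbb R$.*

The proof constructs functions that almost solve the adjoint equation and have integral bounded away from zero. We build them first on a tree and then on the line.

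## 4.1 Construction on a Tree

Consider a finite rooted tree with positive transition probabilities, and let $\omega$ be the random leaf reached from the root. Write $\nu<\omega$ if $\nu$ is a strict ancestor of $\omega$, and $E[\,\cdot\mid\nu]$ for expectation given this event.

A *marking* $\tau$ assigns to each leaf either one of its strict ancestors or the symbol $\partial$. Later, $\tau$ will determine the length of the jumps, and $\partial$ will mean no jumps. For a function $H$ of the leaf, put

$$G(\omega)=\kappa_p\sum_{\nu<\omega}E\big[H1_{\{\tau=\nu\}}\mid\nu\big]. \tag{4.2}$$

**Lemma 4.2** *There are $c_1,C_1>0$, depending only on $p$, such that for every $\varepsilon>0$ one can find a finite tree, a marking and a function $H$ with*

$$EH\ge c_1,\qquad E|H|\le C_1,\qquad\big(E|H+G|^q\big)^{1/q}\le\varepsilon.$$

**Proof.** In this proof $b=\kappa_p$, and $C$ depends only on $p$.

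*Step 1. A truncated power.* Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. For $T\ge\max(1,\log b)$ and $s>0$, put

$$\psi(s)=s^{p-1}\chi(T^{-1}\log s),\qquad D(s)=(1+b^{-1})s\psi'(s)-\psi(bs)+\psi(s).$$

Equation (0.2) says that $(1+b^{-1})(p-1)+1=b^{p-1}$. With $t=T^{-1}\log s$, it follows that

$$D(s)=s^{p-1}\Big\{b^{p-1}\big[\chi(t)-\chi(t+T^{-1}\log b)\big]+(1+b^{-1})T^{-1}\chi'(t)\Big\}.$$

Hence

$$|s\psi'(s)|\le Cs^{p-1},\qquad|D(s)|\le CT^{-1}s^{p-1}1_{\{s\le e^{2T}\}}. \tag{4.3}$$

*Step 2. The tree.* Let $L\ge2$ be an integer, and put $\rho=b^{1/L}$ and $\psi_l=\psi(\rho^l)$. Choose $n$ with $\rho^{n-1}\ge e^{2T}$, so that $\psi_l=0$ for $l\ge n-1$.

Let $B$ be a Brownian motion started at $1$. Define

$$S_t^+=\max_{s\le t}B_s,\qquad S_t^-=1\vee\max_{s\le t}(-B_s),\qquad i_t=\lfloor\log_\rho S_t^+\rfloor,\qquad j_t=\lfloor\log_\rho S^-_t\rfloor.$$

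The counters $i,j$ start at zero and increase by unit steps, never simultaneously. Let $\sigma$ be the first time at which $|i-j|=L$ or $\min(i,j)=n$.

Record which counter moves at each step up to $\sigma$. There are at most $2n+L$ steps, so the possible records are the leaves of a finite tree whose nodes are the partial records. Put

$$k=\min(i_\sigma,j_\sigma),\qquad Y=\rho^k,\qquad\varsigma=\operatorname{sign}(i_\sigma-j_\sigma).$$

*Step 3. A tail bound.* We claim that

$$P(Y\ge s)\le s^{-p},\qquad s>1. \tag{4.4}$$

Consider the Azéma-Yor process

$$Z=\frac{(S^+)^p+(S^-)^p}q-B\big[(S^+)^{p-1}-(S^-)^{p-1}\big].$$

The measure $dS^\pm$ is carried by $\{\pm B=S^\pm\}$, and $p/q=p-1$. So the finite variation terms in $dZ$ cancel. Thus $Z_{t\wedge\sigma}$ is a bounded martingale, with $Z_0=2/q$.

Before $\sigma$ we have $B<\rho^{i+1}\le\rho^{j+L}\le bS^-$, and likewise $B>-bS^+$. Lemma 2.2 shows that $Z\ge0$ up to time $\sigma$.

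If $Y\ge s$, then $\min(S^+,S^-)$ reaches $s$ no later than $\sigma$. At the first such time, either $B=S^+=s\le S^-$ or $-B=S^-=s\le S^+$. In both cases $Z\ge2s^p/q$. Optional stopping proves (4.4).

Integrating (4.4) gives $EY^{p-1}\le p$ and $E[Y^p;Y\le e^{2T}]\le1+2pT$. Since $(p-1)q=p$, (4.3) yields

$$\big(E|D(Y)|^q\big)^{1/q}\le CT^{-1/p}. \tag{4.5}$$

*Step 4. The marking and the function $H$.* Put $\vartheta=(\rho-1)/(\rho+b)$. This is the probability that a Brownian motion started at $\rho^l$ hits $-b\rho^l$ before $\rho^{l+1}$. Define

$$H=\begin{cases}\varsigma\,(\psi_{L-1}-\psi_0),&k=0,\\ \varsigma\,(\psi_k-\psi_{k-1})/(b\vartheta),&0<k<n,\\0,&k=n.\end{cases}$$

If $0<k<n$, let $\tau$ be the node at which the counter that is smaller at time $\sigma$ reached its final value $k$. Otherwise let $\tau=\partial$.

By (4.3), $|\psi_k-\psi_{k-1}|\le C(\rho-1)\rho^{k(p-1)}$. Hence $|H|\le CY^{p-1}$, and $E|H|\le C_1$ independently of $T$, $L$ and $n$.

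*Step 5. Computation of $G$.* Let $\nu$ be a node, not a leaf, at which $i$ has just increased to $l$. At that time $B=\rho^l$.

Suppose $l<n$. Given $\nu$, the event $\tau=\nu$ occurs exactly when $j$ reaches $l+L$ before $i$ moves again. This has conditional probability $\vartheta$, and then $k=l$ and $\varsigma=-1$. Therefore

$$b\,E[H1_{\{\tau=\nu\}}\mid\nu]=-(\psi_l-\psi_{l-1}).$$

For $l\ge n$ both sides vanish. If it is $j$ that has just increased, the sign is reversed. The root contributes nothing.

The sum (4.2) therefore telescopes to $G=-(\psi_{i'}-\psi_{j'})$, where $i',j'$ are the counters just before the last step. If $k=n$, then $i',j'\ge n-1$ and $G=0$. If $k<n$, then $G=-\varsigma(\psi_{k+L-1}-\psi_k)$.

Thus $H+G=0$ when $k=0$ or $k=n$. In the remaining cases $H+G=\varsigma D_L(Y)$, where

$$D_L(s)=\frac{\rho+b}{b}\cdot\frac{\psi(s)-\psi(s/\rho)}{\rho-1}-\psi(bs/\rho)+\psi(s).$$

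For fixed $T$, the function $\psi$ is smooth and vanishes for large $s$. So $D_L\to D$ uniformly on $[1,\infty)$ as $L\to\infty$. By (4.5), we can make $E|H+G|^q$ arbitrarily small by taking first $T$ and then $L$ large.

*Step 6. The mean of $H$.* By (4.2), $EG=bE[H;\tau\ne\partial]$. Hence

$$(1+b)EH=E(H+G)+b\,E[H;k=0].$$

The event $\{k=0,\varsigma=1\}$ means that $B$ hits $b$ before $-\rho$, and it has probability $(1+\rho)/(b+\rho)$. The event $\{k=0,\varsigma=-1\}$ has probability $(\rho-1)/(b+\rho)$. Since $T\ge\log b$,

$$E[H;k=0]=\frac{2\big((b/\rho)^{p-1}-1\big)}{b+\rho}\ \longrightarrow\ \frac{2(b^{p-1}-1)}{b+1}=\frac{2(p-1)}b\qquad(L\to\infty).$$

Taking $T$ and then $L$ large, we get $EH\ge c_1:=(p-1)/(1+b)$. $\square$

## 4.2 Transfer to the Line

Define $\Lambda(y)=\int(z-y)^+\mu(dz)$ for $y>0$, and $\Lambda(y)=\int(y-z)^+\mu(dz)$ for $y<0$. This is a probability density supported in $[-1,1]$. With $\Lambda_s(y)=s^{-1}\Lambda(y/s)$, Taylor's formula turns (4.1) into

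$$A_{m,r}\varphi(x)=\varphi''(x)+m(x)\int\Lambda_{r(x)}(y-x)\,\varphi''(y)\,dy. \tag{4.6}$$

**Proposition 4.3** *For every $\varepsilon>0$ there are step functions $h,m,r$ on $[0,1)$, with $m\in\{0,\kappa_p\}$ and $r\in\{2^{-n}:n\ge0\}$, such that $\int h\ge c_1$, $\int|h|\le C_1$ and*

$$\Big|\int_0^1h\,A_{m,r}\varphi\,dx\Big|\le2\varepsilon\,\|\varphi''\|_{L^p(-1,2)},\qquad\forall\varphi\in W^{2,p}(-1,2). \tag{4.7}$$

**Proof.** Fix the tree given by Lemma 4.2, and let $N$ be a large integer. We define intervals, called cells, each labelled by a node. The only cell of the root is $[0,1)$.

If $\nu$ is not a leaf, cut each of its cells into $N^2$ equal blocks. Cut every block in the same way into one cell for each child of $\nu$, with lengths proportional to the transition probabilities. All cells of a node $\nu$ have the same length $\ell_\nu$. Let $E_\nu$ be their union.

Each $x\in[0,1)$ lies in a cell of exactly one leaf $\omega(x)$. Under Lebesgue measure, $\omega(x)$ has the law of the random leaf.

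Choose $s_\nu\in\{2^{-n}\}$ with $\ell_\nu/(2N)<s_\nu\le\ell_\nu/N$. Put $h=H\circ\omega$, and

$$(m,r)(x)=\begin{cases}(\kappa_p,s_\nu)&\text{if }\tau(\omega(x))=\nu,\\(0,1)&\text{if }\tau(\omega(x))=\partial.\end{cases}$$

The bounds on $\int h$ and $\int|h|$ are those of Lemma 4.2. Extend $h$ and $h_\nu=h1_{\{\tau\circ\omega=\nu\}}$ by zero. By (4.6),

$$\int_0^1h\,A_{m,r}\varphi\,dx=\int_{-1}^2\Big(h+\kappa_p\sum_\nu\Lambda_{s_\nu}*h_\nu\Big)\varphi''\,dx. \tag{4.8}$$

The function $h_\nu$ vanishes outside $E_\nu$. On each cell of $\nu$ it has period $\ell_\nu/N^2\le2s_\nu/N$ and mean $\bar h_\nu=E[H1_{\{\tau=\nu\}}\mid\nu]$.

Let $x$ be farther than $s_\nu$ from the endpoints of all cells of $\nu$. Then

$$\big|\Lambda_{s_\nu}*h_\nu(x)-\bar h_\nu1_{E_\nu}(x)\big|\le\max|H|\,\sup_{|t|\le2/N}\|\Lambda-\Lambda(\cdot-t)\|_{L^1(\mathbb R)}.$$

Indeed, outside $E_\nu$ both terms on the left vanish. Inside a cell we may replace $h_\nu$ by its periodic extension. Averaging the kernel over translations through one period then changes the convolution to $\bar h_\nu$.

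The excluded points have total measure at most $4/N$, and on them the difference is at most $2\max|H|$. Thus $\Lambda_{s_\nu}*h_\nu-\bar h_\nu1_{E_\nu}\to0$ in $L^q(\mathbb R)$ as $N\to\infty$.

Since the tree is finite, the bracket in (4.8) differs from $(H+G)\circ\omega$, extended by zero, by a function tending to zero in $L^q$. For large $N$ its norm is at most $2\varepsilon$, and Hölder's inequality gives (4.7). $\square$

## 4.3 Generic Nonsolvability

**Proof of Theorem 4.1.** First fix $p$ with $\kappa_p\le\bar\kappa$, and put $\eta=c_1/(2C_1)$. Let $J\subset\mathcal O$ be a nondegenerate closed interval with rational endpoints, and let $R$ be a positive integer. Denote by $\mathcal K(J,R)$ the set of pairs $(m,r)$ for which some $\varphi$ satisfies

$$\|\varphi\|_{2,p}\le R,\qquad|A_{m,r}\varphi-1|\le\eta\ \text{ a.e. in }J. \tag{4.9}$$

*This set is closed.* Let $(m_n,r_n)\to(m,r)$, with corresponding functions $\varphi_n$. Along a subsequence, $\varphi_n\to\varphi$ weakly in $W^{2,p}$. Hence $A_{m,r}\varphi_n\to A_{m,r}\varphi$ weakly in $L^p$.

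The functions $(A_{m_n,r_n}-A_{m,r})\varphi_n$ are bounded in $L^p$ by (1.3), and they vanish outside sets of measure tending to zero. So they tend to zero in $L^1$, and (4.9) passes to the limit.

*This set has empty interior.* Take any pair in $\mathcal K$, an arbitrarily small $\ell=2^{-n}$, and a point $y$ with $[y-\ell,y+2\ell]\subset J$. Choose $\varepsilon$ so that $2\varepsilon R\ell^{-1/p}<c_1/2$, and let $h,m^*,r^*$ be given by Proposition 4.3. On $[y,y+\ell)$, replace the pair by

$$\Big(m^*\big(\tfrac{x-y}\ell\big),\ \ell\,r^*\big(\tfrac{x-y}\ell\big)\Big).$$

The new pair belongs to $\mathcal K$ and is within distance $\ell$ of the old one.

Suppose that $\varphi$ satisfies (4.9) for the new pair, and put $u(x)=\ell^{-2}\varphi(y+\ell x)$. Then $|A_{m^*,r^*}u-1|\le\eta$ a.e. in $(0,1)$, and $\|u''\|_{L^p(-1,2)}\le R\ell^{-1/p}$. This gives the contradiction

$$\frac{c_1}2=c_1-\eta C_1\le\int_0^1h\,A_{m^*,r^*}u\,dx\le2\varepsilon R\ell^{-1/p}<\frac{c_1}2.$$

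*Conclusion.* By Baire's theorem, the pairs lying in none of the sets $\mathcal K(J,R)$ form a dense $G_\delta$. Take such a pair, and suppose that $A_{m,r}\varphi=F$ a.e., with $F$ continuous. If $F(x_0)\ne0$ for some $x_0\in\mathcal O$, then $\varphi/F(x_0)$ satisfies (4.9) for suitable $J$ and $R$. Hence $F=0$.

Subtract an affine function so that $\varphi(0)=\varphi(1)=0$. For $t>0$ we have $A_{m,r}(\pm\varphi+tx^2)\ge2t$. By Lemma 1.1 these two functions have their maxima at the boundary, so $|\varphi|\le t$. Thus the original $\varphi$ was affine.

It remains to treat all $p$ at once. If $\bar\kappa<\kappa_1$, it suffices to use the smallest admissible exponent, for which $\kappa_p=\bar\kappa$. If $\bar\kappa\ge\kappa_1$, intersect the sets obtained for $p=1+1/n$.

Finally, if $w$ solves the boundary value problem, then $A_{m,r}w=\alpha w+\lambda-f$ is continuous. So $w$ is affine, and therefore constant by the boundary conditions. This forces $f$ to be constant. $\square$

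The obstruction persists in higher dimensions.

**Corollary 4.4** *Let $d\ge2$ and $Q=(0,1)^d$, and take $(m,r)$ and $p$ as in Theorem 4.1. Let $I$ be the jump part of $A_{m,r}$, acting on the variable $x_1$. If $f$ is continuous on $Q$ and not affine in $x_1$, then*

$$\Delta u+Iu+f=\alpha u+\lambda\quad\text{a.e. in }Q$$

*has no solution in $W^{2,p}(Q)$, for any constants $\alpha$ and $\lambda$.*

**Proof.** Suppose that $u$ is a solution, and write $x=(x_1,x')$. For $\zeta\in C_c^\infty((0,1)^{d-1})$, put $u_\zeta=\int u\zeta\,dx'\in W^{2,p}(\mathcal O)$, and define $f_\zeta$ in the same way. By Fubini's theorem and integration by parts in $x'$,

$$A_{m,r}u_\zeta=\alpha u_\zeta+\lambda\int\zeta\,dx'-f_\zeta-u_{\Delta\zeta}.$$

The right side is continuous, so $u_\zeta$ is affine for every $\zeta$. In particular $u_{\Delta\zeta}$ is affine, and the left side vanishes. Hence $f_\zeta$ is affine for every $\zeta$, contrary to the assumption on $f$. $\square$

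No boundary condition was used, and the jumps stay in $\bar Q$. After rescaling, the example can be placed inside any domain, with any direction of reflection.

**Final Comments:** For $1<\kappa<\kappa_1$, let $p(\kappa)$ be defined by $\kappa_{p(\kappa)}=\kappa$. On an interval and under (1.4), the potential $w_0$ belongs to $W^{2,p}$ for all $p<p(\kappa)$. It can fail to belong to $W^{2,p(\kappa)}$, even for $f(x)=x$ and without control. Two questions are not settled here. (i) For $d\ge2$, Corollary 4.4 gives only an upper bound for the threshold, and measurable second order terms cause additional difficulties there (cf. Dong and Kim [9]). (ii) Theorem 3.2 gives uniqueness in law for $\kappa<\kappa_1$, but we do not claim that $\kappa_1$ is optimal for that property, since Theorem 4.1 concerns Sobolev solutions only.
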